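# Constant or intermittent? Minimal-dose antimicrobial schedules in the presence of persisters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the least cumulative dose that reduces a microbial population by a prescribed factor, when cells switch between a sensitive state and a persister state and the drug has one-compartment, first-order pharmacokinetics. All dosing schedules are allowed. For smooth, saturating dose–response curves under which the drug favours persisters, we prove that there is a critical half-life, possibly zero or infinite. At or above it, a loading dose followed by constant infusion is optimal up to an additive constant independent of the target. Below it, the same is true of a periodic regimen with a finite period, and for large targets every exactly optimal schedule is intermittent.

More can be said when all rates are affine functions of one concave or sigmoidal kill curve. A tangent criterion then decides whether the critical half-life is positive. If it is, each pulse consists of one bolus, a possibly empty infusion and a washout, and for short half-lives the optimal period scales as the cube root of the half-life. If the best constant concentrations lie in the convex part of the kill curve, intermittent dosing wins at every half-life, and for long half-lives the optimal periodic regimen consists of equal boluses at equal intervals.

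## 1 Introduction

A basic choice in antimicrobial therapy is between a steady concentration and a series of pulses. Katriel (2024) studied a homogeneous population, minimizing the area under the concentration curve ($AUC$) needed for a given log-reduction. He proved that the ideal profile is constant, even for a sigmoidal kill curve, and found the best *bolus+continuous* schedule, that is, a loading dose followed by an infusion that holds the concentration fixed. He asked whether additional mechanisms could make intermittent dosing optimal, and named persister cells as a candidate.

Pulsed treatment of persisters goes back to Bigger (1944), and the standard two-state model to Balaban et al. (2004). On–off protocols were analysed and optimized by Cogan (2006), De Leenheer and Cogan (2009), Cogan et al. (2012) and Singh et al. (2023). Steuernagel and Polani (2005) included drug elimination and optimized the times of ten doses numerically.

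The closest analytical work is that of Gunnarsson et al. (2024), continued by Gunnarsson (2026). They minimize the long-run growth rate in a two-state model without pharmacokinetics. The optimum holds the composition of the population fixed, either by a constant dose or by infinitely fast alternation. Such a model selects no dosing interval, and Gunnarsson et al. leave the effect of pharmacokinetics open.

We include drug elimination and optimize over all dosing schedules. Our results are as follows.

1. Under assumptions (A1)–(A3) below, a critical half-life separates constant from periodic dosing. In each regime the corresponding schedule is optimal up to an additive constant. Below the threshold, every exact optimum for a large target is a train of pulses (Theorem 1).
2. If all rates respond to the drug through one concave or sigmoidal kill curve (A4), the threshold is governed by the position of the best constant concentration on that curve (Theorem 2), and each pulse contains exactly one bolus (Theorem 3).
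3. Under (A4) we find the asymptotic dosing interval for short half-lives and, under a nondegeneracy condition, for long ones (Theorem 4).
4. For Hill kill curves, drug-independent switching and inert persisters, the criterion is an explicit inequality (Corollary 1). Intermittent dosing can thus be optimal even when the drug has no effect on the awakening of persisters.

Several ideas have precedents. Artstein and Bright (2010) showed that periodic solutions suffice in planar optimal control, allowing relaxed controls. Our controls are impulsive, and we prove the corresponding statement directly. Lemma 3 is a version of the maximum principle. The balance behind the cube-root law is familiar from the theory of microstructure (Müller 1993). The role of curvature in comparing constant and periodic inputs appears, for example, in Childers et al. (2025) and Massas and Margaliot (2026).

## 2 The model

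The sensitive and persister populations $S,P$ satisfy

$$
\frac{d}{dt}\begin{pmatrix}S\\P\end{pmatrix}=A(C(t))\begin{pmatrix}S\\P\end{pmatrix},\qquad
A(c)=\begin{pmatrix}r-k(c)-a(c)&b(c)\\ a(c)&-b(c)-\delta(c)\end{pmatrix}.
\tag{2.1}
$$

Here $r$ is the growth rate, $k$ the kill curve, $a$ and $b$ the switching rates, and $\delta$ the net death rate of persisters. The total population is $B=S+P$. Write $\lambda(A)$ for the dominant eigenvalue, so that $\kappa(c)=-\lambda(A(c))$ is the long-run decay rate at concentration $c$. We assume:

**(A1)** Each $h\in\{k,a,b,\delta\}$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $|ch'(c)|\le \mathrm{const}\cdot\min(c,1/c)^{\varepsilon_0}$ for some $\varepsilon_0>0$. Also $k(0)=0$.

**(A2)** The drug favours persisters: $k'>\delta'$ and $a'\ge0\ge b'$. Switching never stops: $a(0)>0$ and $b(\infty)>0$.

**(A3)** The infection grows if untreated, and is treatable: $\kappa(0)<0<\sup\kappa$.

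Assumption (A1) allows Hill functions with a different exponent and half-saturation constant for each rate. The initial composition is that of the untreated population, given by the dominant eigenvector of $A(0)$.

A *dosing schedule* is a finite non-negative measure $u$ on $[0,\infty)$, representing dose per unit volume. Its atoms are *boluses* and the points of its support are *dosing times*. The concentration is right-continuous and satisfies

$$
dC=u-\mu C\,dt,\qquad C(0-)=0.
\tag{2.2}
$$

The half-life is $\tau=\ln2/\mu$, and $AUC=\int_0^\infty C\,dt$ is the total dose divided by $\mu$. We call a profile $C\ge0$ *admissible* if $e^{\mu t}C(t)$ is nondecreasing.

In terms of $y=\ln(P/S)$, the model reads

$$
\dot y=f(y,C),\qquad \ln\frac{B(0)}{B(T)}=\int_0^T g(y,C)\,dt+\Phi(y(T))-\Phi(y(0)),
\tag{2.3}
$$

where

$$
f=k-\delta-r+a(1+e^{-y})-b(1+e^{y}),\qquad g=b+\delta-ae^{-y},\qquad \Phi=-\ln(1+e^{-y}).
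$$

By (A2), $f_c>0$, and $f_y$ is bounded above by a negative constant. Hence $f(\cdot,c)$ has a unique zero $Y(c)$, which increases with $c$, and $g(Y(c),c)=\kappa(c)$. The *response* $y$ stays in the compact interval $I=[Y(0),Y(\infty)]$.

A *cycle* is a nonzero periodic admissible profile together with its unique periodic response. We write $\oint$ for the integral over a period and $\langle\cdot\rangle$ for the mean. The *efficiency* of a cycle is $\oint g/\oint C$, its log-reduction per unit of $AUC$. Define

$$
\eta=\eta(\tau)=\sup_{\text{cycles}}\frac{\oint g}{\oint C},\qquad \eta_0=\max_{c>0}\frac{\kappa(c)}{c}.
$$

We denote by $c_0$ any maximizer of $\kappa(c)/c$, a *best constant concentration*. Clearly $\eta\ge\eta_0>0$. A cycle of efficiency $\eta$ is called *optimal*.

We record four estimates. Throughout, $K$ denotes constants that may depend on the model and on $\tau$, but not on the schedule or the target. Since $f_y$ is uniformly negative, two profiles with responses in $I$ satisfy

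$$
\int_0^T|g(y,C)-g(\tilde y,\tilde C)|\,dt\le K|y(0)-\tilde y(0)|+K\int_0^T\|A(C)-A(\tilde C)\|\,dt.
\tag{2.4}
$$

The first term on the right can be omitted if both responses have period $T$. For the same reason,

$$
|g(y,c)-\kappa(c)|\le K|f(y,c)|.
\tag{2.5}
$$

The constants in (2.4) and (2.5) are independent of $\tau$. Since $\kappa(0)<0$, for each $\eta'>\eta_0$ there is $\varepsilon>0$ with

$$
\eta'c-\kappa(c)\ge\varepsilon(1+c)\qquad(c\ge0).
\tag{2.6}
$$

Finally, take $\tilde C=0$ in (2.4) and use the boundedness of $A$ and its continuity at $0$. For a cycle of period $T$, or for a response starting at $Y(0)$, this gives

$$
\int_0^Tg\,dt\le\tfrac12\kappa(0)T+K\int_0^TC\,dt.
\tag{2.7}
$$

In particular $\eta<\infty$.

## 3 Optimizing treatment: constant or periodic dosing

**Problem 1.** Given $L>0$, minimize the $AUC$ over all dosing schedules for which $B(T)\le e^{-L}B(0)$ at some time $T$.

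We denote the minimal value by $AUC_{opt}(L)$. In Katriel's notation, $L=\ln(10)\,LR_{target}$.

An interval $[t_0,t_2)$ is called a *pulse* if:

- boluses are given at $t_0$ and at $t_2$, each leaving $f(y,C)>0$;
- there is $t_1\in(t_0,t_2)$, which is not a dosing time, such that $f>0$ on $[t_0,t_1)$ and $f<0$ on $(t_1,t_2)$.

Thus the persister fraction rises once and falls once. The maximal dose-free interval around $t_1$ is the *washout*.

**Theorem 1.** *Assume (A1)–(A3). Problem 1 has a solution, and*

$$
AUC_{opt}(L)=L/\eta(\tau)+O(1)\qquad(L\to\infty).
\tag{3.1}
$$

*There is $\tau_c\in[0,\infty]$ with the following properties.*

*(i) If $\tau\ge\tau_c$, then $\eta=\eta_0$, and the bolus+continuous schedule at concentration $c_0$ reaches the target with $AUC=AUC_{opt}(L)+O(1)$.*

*(ii) If $\tau<\tau_c$, then $\eta>\eta_0$, and there is an optimal cycle whose period is a single pulse. Repeating it reaches the target with $AUC=AUC_{opt}(L)+O(1)$, whereas every bolus+continuous schedule needs $AUC\ge L/\eta_0-O(1)$.*

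*(iii) If $\tau<\tau_c$ and $L$ is sufficiently large, every solution of Problem 1 consists, until the target is reached, of consecutive pulses and a final stretch of length at most $K$. Each pulse lasts at most $K$, and its washout lasts at least $1/K$. The number of pulses lies between two positive multiples of $L$.*

*(iv) We have $\tau_c>0$ if and only if there are $c_1,c_2\ge0$ and $\theta\in[0,1]$ such that*

$$
-\lambda\big(\theta A(c_1)+(1-\theta)A(c_2)\big)>\eta_0\big(\theta c_1+(1-\theta)c_2\big).
\tag{3.2}
$$

Irregular timing and varying pulse sizes can therefore save only a bounded amount of drug, however large the target. Using constant infusion when $\tau<\tau_c$ wastes an amount proportional to the target.

The proof rests on three lemmas.

**Lemma 1.** *(a) There is $M$, independent of $\tau$, such that replacing $C$ by $\min(C,M)$ does not lower the efficiency of a cycle whose efficiency is at least $\eta_0$. Optimal cycles satisfy $C\le M$.*

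*(b) For any admissible profile, any response in $I$ and any bounded time interval, $\int(\eta C-g)\,dt\ge-K$.*

*Proof.* (a) The truncated profile is admissible. Since $A'(c)\to0$ as $c\to\infty$, (2.4) shows that for large $M$ truncation changes $\int g$ by at most $\frac12\eta_0\int(C-M)_+$. For every $\eta'\ge\eta_0$ it therefore lowers $\int(\eta'C-g)$ by at least $\frac12\eta_0\int(C-M)_+$.

(b) Let the interval be $[0,T]$. By the same estimate we may assume $C\le M$. Replace $C$ by $\max(C,Me^{-\mu t})$. By (2.4) and the bound $\|A(c)-A(0)\|\le Kc^{\varepsilon_0}$, the integral changes by at most $K$. The new profile starts at $M$ and never exceeds it, so its $T$-periodic extension is admissible. Passing to the periodic response changes the integral by at most $K$ again. For the resulting cycle the integral is non-negative. ∎

Call a cycle *simple* if its period splits into two intervals, with $y$ nondecreasing on one and nonincreasing on the other.

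**Lemma 2.** *There is a simple optimal cycle.*

*Proof.* If $\eta=\eta_0$, take $C\equiv c_0$. Assume $\eta>\eta_0$. By Lemma 1 we may restrict attention to $C\le M$.

Replace $C$ by $C(t_j)e^{-\mu(t-t_j)}$ on each interval $[t_j,t_{j+1})$ of a fine partition of the period. The result is admissible, and its efficiency converges to that of $C$ as the partition is refined. So it suffices to consider cycles made of finitely many boluses per period.

Such a cycle traces a closed curve in the $(y,c)$ plane, consisting of dose-free arcs and upward vertical segments. At a zero of $f$ on a dose-free arc we have $\frac{d}{dt}f=-\mu Cf_c<0$, so $y$ has finitely many turning points. Cut the curve at these turns, at the points where it crosses the nullcline $f=0$. This gives $2n$ arcs. They alternate between rising arcs, which lie on or above the nullcline, and falling arcs, which lie on or below it.

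Suppose $n\ge2$. As in the rainflow counting rule of fatigue analysis, choose an arc whose $y$-range $[y_1,y_2]$ is shortest. Assume it is falling; the other case is symmetric. Its two neighbours are connected graphs, possibly with vertical segments, over intervals containing $[y_1,y_2]$. Both lie on or above the nullcline. The preceding one meets the nullcline at $y_2$, and the following one meets it at $y_1$. Hence they intersect.

Splitting the curve at an intersection point gives two cycles of the same kind, each with fewer than $n$ rising arcs. Both $\oint g$ and $\oint C$ are additive under this splitting, so one of the two is at least as efficient as the original. By induction, $\eta$ is the supremum over simple cycles with $C\le M$.

Fix $\eta'\in(\eta_0,\eta)$. If such a cycle has period $T$ and efficiency at least $\eta'$, then (2.5) and (2.6) give

$$
\varepsilon T\le\oint(\eta'C-\kappa(C))\le\oint(g-\kappa(C))\le K\oint|f|.
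$$

Simplicity gives $\oint|f|\le2|I|$, so $T$ is bounded above. Moreover, $f$ has mean zero and oscillation at most $KT$, because $\ln C$ oscillates by at most $\mu T$ and $cf_c$ is bounded. Thus $\oint|f|\le KT^2$, and $T$ is bounded away from zero.

By Helly's theorem, a maximizing sequence has a subsequence along which the periods converge, the profiles converge almost everywhere, and the responses converge locally uniformly. The limit is admissible and simple, and satisfies $\oint(\eta C-g)=0$. It is nonzero because $\kappa(0)<0$. ∎

We can now prove (3.1). The lower bound follows from Lemma 1(b) and (2.3). For the upper bound, run an optimal cycle from time $0$ and stop dosing when the target is reached. By (2.4), the log-reduction at time $T$ is $\eta\int_0^TC+O(1)$, and the remaining tail of the $AUC$ is at most $M/\mu$.

Along a minimizing sequence for Problem 1, (2.7) bounds the times $T$. Weak compactness of measures then yields a solution.

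**Lemma 3.** *Consider an optimal cycle, or a solution of Problem 1 up to the first time $T$ at which the target is reached. There are a number $\hat\eta$ and a function $q$, with $|q|\le K$ and*

$$
\dot q=-g_y-qf_y,
\tag{3.3}
$$

*such that the following holds. Put*

$$
F_t(c)=\hat\eta c-g(y(t),c)-q(t)f(y(t),c),\qquad \chi(t)=F_t(C(t)).
$$

*Then $\chi$ is Lipschitz and non-negative, vanishes at all dosing times, and satisfies*

$$
\dot\chi=-\mu C\,F_t'(C).
\tag{3.4}
$$

*For a cycle, $\hat\eta=\eta$. A solution of Problem 1 starts with a bolus at time $0$, and $\hat\eta\to\eta$ as $L\to\infty$, uniformly over solutions.*

*Proof.* Let $\mathcal L$ be the log-reduction, per period or at time $T$. In both cases the schedule maximizes $\mathcal L$ among competitors of any duration with the same total dose. In Problem 1 this holds because a better competitor could be scaled down.

In Problem 1 all the dose is given in $[0,T)$. Also $0$ is a dosing time, since waiting increases $B$ and leaves the composition unchanged. Assume for now that there is a bolus at $0$. Then $C$ is bounded away from zero, as it is on any cycle.

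Let $q$ solve (3.3), and let $p$ solve

$$
\dot p=\mu p-g_c-qf_c.
$$

For a cycle take the periodic solutions. For Problem 1 take $q(T)=\Phi'(y(T))$ and $p(T)=0$. Equation (3.3) is a uniform contraction in backward time, so $|q|\le K$.

Perturb $u$ to $u+\varepsilon\tilde u$, and rescale time by replacing $dt$ with $(1+\varepsilon w(t))\,dt$, where $w$ is continuous. The rescaling does not change the dose. The first variations satisfy

$$
d\tilde C=\tilde u-\mu(\tilde C+wC)\,dt,\qquad \dot{\tilde y}=f_y\tilde y+f_c\tilde C+wf.
$$

Integrating $d(q\tilde y+p\tilde C)$ gives

$$
\frac{d\mathcal L}{d\varepsilon}\Big|_{\varepsilon=0}=\int p\,d\tilde u+\int w\,(g+qf-\mu Cp)\,dt.
\tag{3.5}
$$

Moving dose from one time to another shows that $p$ attains its maximum at every dosing time. Varying $w$ shows that $g+qf=\mu Cp$. With $\hat\eta=\mu\max p$ we obtain $\chi=C(\hat\eta-\mu p)$. This is non-negative and vanishes at dosing times. Differentiating it, and using $(\hat\eta-\mu p)u=0$, gives (3.4).

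Suppose there were no bolus at $0$. The same argument applies to variations supported in $[t_*,T]$, for each small $t_*>0$, and gives the same $\hat\eta$ for all $t_*$. Then $\chi(t_n)=0$ at dosing times $t_n\downarrow0$. But $C(t_n)\to0$, so $\chi(t_n)\to-\kappa(0)>0$, a contradiction.

To identify $\hat\eta$, let $\mathcal L(\zeta)$ be the log-reduction produced by $e^\zeta C$, with $T$ fixed. By (3.5), $\mathcal L'(0)=\hat\eta\cdot AUC$, where for a cycle $AUC$ means $\oint C$. For a cycle, maximality of the efficiency gives $\hat\eta=\eta$.

For Problem 1, $\mathcal L'(\zeta)$ is the integral of $c(g_c+qf_c)$ along the scaled solution. By contraction, scaling changes $y$ and $q$ by at most $K|\zeta|$. By (A1), $cg_c$ and $cf_c$ are bounded and uniformly continuous in $(y,\ln c)$. Hence

$$
|\mathcal L'(\zeta)-\mathcal L'(0)|\le T\,m(|\zeta|),
$$

with a modulus of continuity $m$ that does not depend on the schedule. For large $L$, Lemma 1(b), (3.1) and (2.7) give

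$$
\mathcal L(\zeta)\le\eta e^\zeta AUC+K,\qquad \mathcal L(0)\ge\eta\, AUC-K,\qquad T\le K\cdot AUC.
$$

Therefore

$$
\zeta\hat\eta\le\eta(e^\zeta-1)+K|\zeta|\,m(|\zeta|)+K/AUC.
$$

Let $L\to\infty$, and then let $\zeta\to0$ from each side. ∎

Since $\chi$ has a minimum at each interior dosing time, (3.4) shows that at such a time

$$
F_t(C(t-))=F_t(C(t))=0,\qquad F_t'(C(t-))\ge0\ge F_t'(C(t)).
\tag{3.6}
$$

*Proof of Theorem 1.* The class of admissible profiles shrinks as $\tau$ increases, so $\eta(\tau)$ is nonincreasing. A cycle slowed down by a factor $1+\varepsilon$ is admissible for the half-life $(1+\varepsilon)\tau$, and its efficiency is continuous in $\varepsilon$. Hence $\{\tau:\eta(\tau)>\eta_0\}=(0,\tau_c)$ for some $\tau_c\in[0,\infty]$. Together with the proof of (3.1), this gives (i).

Let $\tau<\tau_c$. Consider an optimal cycle, or a solution with $L$ so large that $\hat\eta$ is within $(\eta-\eta_0)/2$ of $\eta$. Suppose that $f(y(t),c)=0$ at an interior time $t$, with $c=C(t)$ or $c=C(t-)$. By (2.6),

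$$
\chi(t)=\hat\eta c-\kappa(c)\ge\varepsilon(1+c).
$$

So $t$ is not a dosing time, and $f$ crosses zero strictly downwards there. Until the next dosing time, (3.4) gives $|\dot\chi|\le K(1+c)$. That time is therefore at least $\varepsilon/K$ later.

The jumps of $f$ are upward. Hence $f$ can become negative only at such a crossing, and can become positive again only through a bolus. The time axis thus splits into pulses whose washouts have length bounded below, followed in Problem 1 by one incomplete pulse. In particular, the period of the simple cycle of Lemma 2 is a single pulse.

Under a bolus+continuous schedule, $y$ changes direction at most once. By (2.5), $\int g\le\int\kappa(C)+K\le\eta_0\,AUC+K$. This completes (ii).

For a solution of Problem 1, (3.1) gives $\int_0^T(\eta C-g)\le K$. Applying Lemma 1(b) to the complementary intervals, we get a bound of the same form on every subinterval. On an interval of length $\ell$ where $y$ is monotone, (2.5) and (2.6) bound this integral below by $\varepsilon\ell-K$. Thus all pulses, including the incomplete one, have bounded length. Since $g$ is bounded and (2.7) holds, $L/K\le T\le KL$. This proves (iii).

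Suppose (3.2) holds. As $T\to0$, the logarithm of the spectral radius of $e^{\theta TA(c_1)}e^{(1-\theta)TA(c_2)}$ equals $T\lambda(\theta A(c_1)+(1-\theta)A(c_2))+o(T)$. So some square wave has efficiency above $\eta_0$. Replace its downward jump by exponential decay. For small $\tau$ this gives a cycle with efficiency above $\eta_0$, so $\tau_c>0$.

Conversely, let $\tau<\tau_c$ and take an optimal single-pulse cycle. Let $c_\pm(y)$ be the concentrations on its rising and falling parts. Then

$$
0>\oint(\eta_0C-g)\,dt=\int\sum_\pm\frac{\eta_0c_\pm-g(y,c_\pm)}{|f(y,c_\pm)|}\,dy.
$$

Choose $y$ at which the integrand is negative, and average $A(c_\pm)$ with weights proportional to $1/|f(y,c_\pm)|$. The average of $f$ vanishes. Hence $(1,e^y)$ is a positive eigenvector of the averaged matrix, and its eigenvalue is minus the average of $g$. This gives (3.2). ∎

## 4 The threshold and the shape of a pulse

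From now on we assume that the drug acts through a single dose–response curve, of the type considered by Katriel.

**(A4)** We have $a=a_0+a_1k$, $b=b_0-b_1k$ and $\delta=\delta_0+\delta_1k$, with constants $a_1,b_1\ge0$ and $\delta_1<1$. The kill curve is either concave ($k''<0$) or sigmoidal ($k''>0$ on $(0,c_{infl})$ and $k''<0$ on $(c_{infl},\infty)$).

This includes drug-independent switching, drug-induced persistence, inhibition of awakening, and partial killing of persisters.

Write $k_{max}=k(\infty)$. The function $ck'-k$ has derivative $ck''$ and runs from $0$ to $-k_{max}$. So in the sigmoidal case $k(c)/c$ increases up to a point $c_{tan}>c_{infl}$ and decreases afterwards. At $c_{tan}$ the tangent to the kill curve passes through the origin. In the concave case put $c_{infl}=c_{tan}=0$.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) For any best constant concentration $c_0$, we have $\tau_c>0$ if and only if $c_0<c_{tan}$.*

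*(ii) If some $c_0$ is below $c_{infl}$, then $\tau_c=\infty$.*

*(iii) If every $c_0$ is above $c_{infl}$, then $\tau_c<\infty$.*

When $c_0$ is unique, this gives three regimes.

| Position of $c_0$ | Most efficient regimen |
|---|---|
| $c_0\ge c_{tan}$ | constant, for every half-life |
| $c_{infl}<c_0<c_{tan}$ | intermittent for short half-lives, constant for long ones |
| $c_0<c_{infl}$ | intermittent, for every half-life |

**Theorem 3.** *Assume (A1)–(A4) and $\tau<\tau_c$. Every pulse of an optimal cycle, and every pulse in Theorem 1(iii), consists of exactly one bolus, then a possibly empty phase of infusion, then a washout lasting to the end of the pulse. The infusion rate is bounded, though it may vary or pause. Infusion is given only at concentrations above $c_{infl}$.*

The proofs use a change of variable. At a constant kill rate $v\in[0,k_{max}]$, the decay rate and the spectral gap of (2.1) are

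$$
G(v)=\tfrac12\big(v-r+a+b+\delta-\nu(v)\big),\qquad \nu(v)=\sqrt{(r+\delta-v-a+b)^2+4ab},
$$

where $a,b,\delta$ are evaluated at $k=v$. Thus $\kappa(c)=G(k(c))$. Since $\nu^2$ is a quadratic polynomial, $\nu^3\nu''$ is constant. Hence either $G$ is convex or $G''<0$ everywhere.

We write $v(t)=k(C(t))$ and $\Gamma=k^{-1}$. The next lemma says that the population responds to a lagged kill rate $R$.

**Lemma 4.** *There is an increasing change of variable $R=R(y)$, from $I$ onto $[0,k_{max}]$, such that*

$$
\dot R=\nu(R)(v-R).
\tag{4.1}
$$

*On every cycle, for each piecewise continuous $h$ bounded on the range of $R$,*

$$
\langle h(R)(v-R)\rangle=0,\qquad \langle g\rangle=\langle G(R)\rangle,\qquad v-R\ge-K\mu,
\tag{4.2}
$$

*with $K$ independent of $\mu$. In Lemma 3 we have*

$$
F_t(c)=\hat\eta c-G(R)-Q\,(k(c)-R),\qquad \dot Q=\nu(R)\,(Q-G'(R)),
\tag{4.3}
$$

*and consequently*

$$
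\partial_tF_t(c)=\dot Q\,(v-k(c)).
\tag{4.4}
$$

*Proof.* Both $f$ and $g$ are affine in $k$, and the coefficient $f_1(y)$ of $k$ in $f$ is positive. So we can write

$$
f=f_1(y)(k-R(y)),\qquad g=G(R(y))+g_1(y)(k-R(y)).
$$

At $k=R$ we have $f_1R'=-f_y=ae^{-y}+be^y$. This equals $\nu(R)$, because $f=0$ gives $ae^{-y}-be^y=r+\delta-R-a+b$. Thus (4.1) holds.

The first identity in (4.2) holds because $h(R)(v-R)\,dt=h(R)\,dR/\nu(R)$ is an exact differential. The second follows from the first. For the inequality, $z=v-R$ satisfies $dz\ge-(\mu\sup ck'(c)+\nu z)\,dt$. So $z$ strictly increases whenever it is below $-K\mu$, and a periodic $z$ cannot take such values.

Finally, put $Q=g_1+qf_1$. Differentiating and using (3.3) gives $\dot Q=f_1R'\,(Q-G'(R))$, which is (4.3). Equation (4.4) follows from (4.1) and (4.3). ∎

*Proof of Theorem 2.* (i) If $k$ is concave, a mixture of two concentrations has at least the mean concentration of the constant with the same mean kill rate. So (3.2) fails and $\tau_c=0$.

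Let $k$ be sigmoidal, and put $v_{tan}=k(c_{tan})$ and $\rho=c_{tan}/v_{tan}$. A mixture with mean kill rate $v$ has decay rate $G(v)$. Its least possible mean concentration is the convex envelope $\check\Gamma(v)$ of $\Gamma$. This equals $\rho v$ for $v\le v_{tan}$, where it is attained by mixing $0$ and $c_{tan}$, and equals $\Gamma(v)$ for larger $v$. By Theorem 1(iv),

$$
\tau_c>0\iff\eta_*:=\max_v\,G(v)/\check\Gamma(v)>\eta_0.
$$

If $c_0<c_{tan}$, then $\check\Gamma(k(c_0))<c_0$, so $\eta_*>\eta_0$.

Conversely, if $\eta_*>\eta_0$, the maximum is attained at some $v_*\in(0,v_{tan})$, where

$$
G'(v_*)=G(v_*)/v_*=\eta_*\rho.
\tag{4.5}
$$

A convex $G$ would then have $G(0)\ge0$, contrary to (A3). We conclude that

$$
\tau_c>0\ \Longrightarrow\ G''<0.
\tag{4.6}
$$

It follows that $G(v)/v$ has negative derivative for $v>v_*$. Hence $\kappa(c)/c=(G(k)/k)\cdot(k/c)$ has negative derivative at each $c\ge c_{tan}$ where it is positive. So $c_0<c_{tan}$.

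(ii) Put $v_0=k(c_0)$. The functions $\eta_0\Gamma$ and $G$ agree to first order at $v_0$. For cycles with $C\to c_0$ uniformly, Taylor's formula and (4.2) give

$$
\langle\eta_0C-g\rangle=\tfrac12\big(\eta_0\Gamma''(v_0)+o(1)\big)\langle(v-v_0)^2\rangle-\tfrac12\big(G''(v_0)+o(1)\big)\langle(R-v_0)^2\rangle.
\tag{4.7}
$$

Fix $\tau$, and give one bolus per period $T$, with size chosen so that $\langle v\rangle=v_0$. As $T\to0$, $\langle(v-v_0)^2\rangle$ is of exact order $T^2$. Meanwhile $\langle R\rangle=v_0$ and $\dot R=O(T)$, so $R-v_0=O(T^2)$. Since $\Gamma''(v_0)<0$, the expression (4.7) is negative for small $T$. Thus $\eta>\eta_0$.

(iii) Choose $v_1>k(c_{infl})$ smaller than every $k(c_0)$. Put $h(R)=\eta_0\Gamma'(R)$ for $R>v_1$, and $h(R)=0$ otherwise. We claim that for small $\mu$, on every cycle,

$$
\eta_0\Gamma(v)-G(R)-h(R)(v-R)\ge0.
$$

Recall that $v\ge R-K\mu$. If $R>v_1$, both $v$ and $R$ lie in the range where $\Gamma$ is convex, and the claim follows from $\eta_0\Gamma\ge G$. If $R\le v_1$, it follows because $\eta_0\Gamma-G$ has a positive minimum on $[0,v_1]$ and $\Gamma$ is continuous and increasing. Taking means gives $\eta=\eta_0$. ∎

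*Proof of Theorem 3.* Let $t_0<t_1<t_2$ be as in the definition of a pulse, and put $c_R(t)=\Gamma(R(t))$. Then $C>c_R$ on $[t_0,t_1)$ and $C<c_R$ on $(t_1,t_2)$. Since $\hat\eta>\eta_0$,

$$
F_t(c_R(t))=\hat\eta c_R-\kappa(c_R)>0\quad\text{for all }t.
\tag{4.8}
$$

At an interior dosing time, (3.6) gives $Qk'(C)\ge\hat\eta$, so $Q>0$. Whenever $Q>0$, the function $F_t'=\hat\eta-Qk'$ strictly decreases up to $c_{infl}$ and strictly increases afterwards.

*Step 1: boluses.* Suppose a bolus at an interior time raises the concentration from $c_-$ to $c_+$. By (3.6), $F_t(c_\pm)=0$ and $F_t'(c_-)\ge0\ge F_t'(c_+)$. If $F_t'(c_-)=0$, then $F_t'<0$ on $(c_-,c_+)$, which is impossible. So $F_t'(c_-)>0$, and this forces $c_-<c_{infl}$.

Hence $F_t$ is increasing, and thus non-positive, on $[0,c_-]$. By (4.8), $c_-<c_R$. There is therefore no bolus in $(t_0,t_1)$. Also, by (3.4), $\chi>0$ just before any bolus, so each bolus is preceded by a dose-free interval.

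*Step 2: the rising part.* At a dosing time in $(t_0,t_1)$, (3.6) gives $F_t(C)=F_t'(C)=0$. These equations extend to the closure $D$ of the set of such times, which is a compact subset of $[t_0,t_1)$. If $C\le c_{infl}$ at a point of $D$, then $F_t\le0$ on $[0,C]$, contradicting (4.8).

So on $D$ we have $C>c_{infl}$ and $k'(C)=\hat\eta/Q$. By compactness, $k''$ is bounded away from zero on an interval containing $C(D)$. Thus the restriction of $C$ to $D$ is Lipschitz. For $s<s'$ in $D$,

$$
u((s,s'])=C(s')-C(s)+\mu\int_s^{s'}C\,dt=O(s'-s).
$$

Hence $u$ has a bounded density on $(t_0,t_1)$.

*Step 3: the falling part.* Suppose that $(t_1,t_2)$ contains a dosing time. By Step 1, applied at $t_2$, there is a last one, $s$. Put $c_1=C(s)$ and $c_2=C(t_2)$. Then $c_1<c_R(s)$ and $c_2>c_R(t_2)$.

On $(s,t_2)$ we have $\dot R<0$. By (4.3) and (4.6), the function $N=Q-G'(R)$ satisfies $\dot N\le\nu N$, so once non-positive it remains so. Hence there is $s'\in[s,t_2]$ such that $Q$ is nondecreasing on $[s,s']$ and nonincreasing on $[s',t_2]$. In particular $Q(s')\ge\max(Q(s),Q(t_2))$, and (3.6) gives

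$$
F_{s'}'(c_1)\le0,\qquad F_{s'}'(c_2)\le0.
\tag{4.9}
$$

Since $C<c_1$ on $(s,t_2)$, (4.4) gives $F_t(c_1)\le0$ for $t\in[s,s']$. By (4.8), $c_R(t)$ cannot reach $c_1$ during this time, so $c_1<c_R(s')$. Let $\xi$ be the largest zero of $F_{s'}$ in $[c_1,c_R(s'))$. Then $F_{s'}>0$ immediately to the right of $\xi$.

At any zero $c$ of $F_t$ we have $G(k(c))<\hat\eta c=G(R)+Q(k(c)-R)$. By concavity of $G$, this implies

$$
\big(Q-G'(k(c))\big)\big(k(c)-R\big)>0.
$$

Applying this to $(t,c)=(s',\xi)$ and to $(t_2,c_2)$ gives

$$
G'(k(\xi))>Q(s')\ge Q(t_2)>G'(k(c_2)).
$$

So $c_1\le\xi<c_2$. But (4.9) and the shape of $F_{s'}'$ imply that $F_{s'}'\le0$ on $[c_1,c_2]$. Hence $F_{s'}\le0$ on this interval, contradicting the choice of $\xi$. ∎

## 5 The optimal dosing interval

Suppose $c_0<c_{tan}$. With $v_*$, $\eta_*$ and $\rho$ as in (4.5), define

$$
\theta=\frac{v_*}{v_{tan}},\qquad 
\sigma=\eta_*\int_0^{c_{tan}}\Big(1-\rho\,\frac{k(c)}{c}\Big)dc,\qquad 
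\omega=\frac{|G''(v_*)|}{24}\big(\nu(v_*)\,v_*(1-\theta)\big)^2.
$$

These numbers are positive and do not depend on the half-life.

**Theorem 4.** *Assume (A1)–(A4). For each $\tau<\tau_c$ choose any optimal single-pulse cycle, and let $T(\tau)$ be its period.*

*(i) If $c_0<c_{tan}$, then as $\tau\to0$,*

$$
T(\tau)\sim T_*:=\Big(\frac{\sigma\,\tau}{2\omega\ln2}\Big)^{1/3},\qquad \eta_*-\eta(\tau)\sim\frac{3\omega T_*^2}{\theta c_{tan}}.
$$

*The distribution of $C$ over a period converges to the one with mass $\theta$ at $c_{tan}$ and mass $1-\theta$ at $0$.*

*(ii) If every $c_0$ is below $c_{infl}$, then for all large $\tau$ the cycle has no infusion: it consists of equal boluses at equal intervals. If moreover $c_0$ is unique and $\kappa''(c_0)<0$, then $T(\tau)\to2x_\beta/\nu(k(c_0))$ as $\tau\to\infty$. Here $x_\beta$ is the unique minimizer on $(0,\infty)$ of*

$$
H(x)=\tfrac13\beta x^2+1-x\coth x,\qquad \beta=\frac{\kappa''(c_0)}{G''(k(c_0))\,k'(c_0)^2}\in(0,1).
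$$

In case (i), the optimal interval is much longer than the half-life. Each washout wastes some drug, which favours few pulses, while long pulses let the composition drift from its best value. In the nondegenerate case of (ii), the interval stays bounded and is set by the relaxation time $1/\nu$ of the population.

*Proof.* Since $dC\ge-\mu C\,dt$, every cycle satisfies, for continuous $h\ge0$,

$$
\oint h(C)\,dt\ge\frac1\mu\int_{\inf C}^{\sup C}\frac{h(c)}{c}\,dc.
\tag{5.1}
$$

(i) Put $W(c)=\eta_*(c-\rho k(c))$ and $U(R)=\eta_*\rho R-G(R)$. The function $W$ is non-negative and vanishes only at $0$ and $c_{tan}$. By (4.5) and (4.6), $U(R)$ is at least a positive multiple of $(R-v_*)^2$. By (4.2), a cycle of efficiency $E$ satisfies

$$
(\eta_*-E)\langle C\rangle=\langle W(C)\rangle+\langle U(R)\rangle.
\tag{5.2}
$$

Consider the cycle of period $T_*$ that holds $C=c_{tan}$ for a time and then lets it decay, with the holding time chosen so that $\langle v\rangle=v_*$. This time is $\theta T_*+O(1/\mu)$, and $1/\mu=o(T_*)$. We have $\oint W\le\sigma/\mu$. By (4.1), up to an error $o(T_*)$, $R-v_*$ is a triangular wave of mean zero and total height $\nu(v_*)v_*(1-\theta)T_*$. Thus $\langle U\rangle\sim\omega T_*^2$. Since $\sigma/\mu=2\omega T_*^3$,

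$$
(\eta_*-\eta)\,\theta c_{tan}\le(3+o(1))\,\omega T_*^2.
\tag{5.3}
$$

Now consider the optimal cycle, and write $T=T(\tau)$. Since $C\le M$, (5.2) and (5.3) give $\langle W\rangle\to0$ and $\langle U\rangle\to0$. Hence $\langle v\rangle=\langle R\rangle\to v_*$, and the distribution of $C$ converges as stated. By (5.1), $\oint W\ge(\sigma-o(1))/\mu$.

Outside a set of times of measure $o(T)$, the derivative $\dot R$ is within $o(1)$ of one of two values. It is close to $\nu(v_*)(v_{tan}-v_*)$ for a fraction $\theta+o(1)$ of the period, and close to $-\nu(v_*)v_*$ for a fraction $1-\theta+o(1)$.

If $R$ is monotone on an interval and $|\dot R|\ge m$ on a subset of measure $\ell$, then $\int(R-v_*)^2\ge m^2\ell^3/12$. Indeed, the part of that subset where $|R-v_*|\le x$ has measure at most $2x/m$. Apply this to the two monotone parts of the pulse, and use $\theta(v_{tan}-v_*)=(1-\theta)v_*$, to get

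$$
\langle(R-v_*)^2\rangle\ge\tfrac{1-o(1)}{12}\big(\nu(v_*)v_*(1-\theta)T\big)^2.
$$

Thus $T\to0$, so $R\to v_*$ uniformly and $\langle U\rangle\ge(1-o(1))\omega T^2$. With $x=T/T_*$, (5.2) now gives

$$
(\eta_*-\eta)\,\theta c_{tan}\ge(1-o(1))\Big(\frac2x+x^2\Big)\omega T_*^2.
$$

The function $2/x+x^2$ has its unique minimum, equal to $3$, at $x=1$. Comparison with (5.3) proves (i).

(ii) Let $\mu\to0$, and put $\Delta(c)=\eta_0c-\kappa(c)\ge0$. On the optimal cycle, (2.5) gives $\oint\Delta(C)\le K\oint|f|$, with $K$ independent of $\mu$. Simplicity gives $\oint|f|\le2|I|$. Also $\langle|f|\rangle=O(\mu)$, because $v-R$ has mean zero and is at least $-K\mu$. Using (5.1), we get

$$
\langle\Delta(C)\rangle=O(\mu),\qquad \int_{\inf C}^{\sup C}\frac{\Delta(c)}c\,dc=O(\mu).
\tag{5.4}
$$

Choose $c'<c_{infl}$ larger than every $c_0$. For small $\mu$ the first estimate gives $\inf C<c'$, and the second then gives $\sup C<c_{infl}$. By Theorem 3 there is no infusion.

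Suppose now that $c_0$ is unique and $\kappa''(c_0)<0$. By (5.4), $C\to c_0$ uniformly. Put $v_0=k(c_0)$, $\nu_0=\nu(v_0)$, $m=\mu c_0k'(c_0)$ and $z=v-R$. We have $\beta=1+\eta_0\Gamma''(v_0)/|G''(v_0)|$, so $0<\beta<1$. By (4.2), $\langle(R-v_0)z\rangle=0$, and (4.7) becomes

$$
\langle\eta_0C-g\rangle=\tfrac12|G''(v_0)|\Big[(\beta+o(1))\langle(v-v_0)^2\rangle-\langle z^2\rangle\Big].
\tag{5.5}
$$

Between boluses $\dot v=-m(1+o(1))$. So $\langle(v-v_0)^2\rangle\ge(1+o(1))m^2T^2/12$, with equality if $\langle v\rangle=v_0$.

The function $z$ satisfies $\dot z=\dot v-\nu(R)z$ and jumps by $mT(1+o(1))$ once per period. Solving this equation gives $\langle z^2\rangle=O(m^2(1+T))$. Since (5.5) is negative, $T$ is bounded. The solution is then, uniformly on $[0,T)$,

$$
z(t)=m\Big(\frac{Te^{-\nu_0t}}{1-e^{-\nu_0T}}-\frac1{\nu_0}+o(1)\Big).
$$

With $x=\nu_0T/2$, this gives $\langle z^2\rangle=(m/\nu_0)^2(x\coth x-1+o(1))$. Hence

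$$
\langle\eta_0C-g\rangle\ge\tfrac12|G''(v_0)|\,(m/\nu_0)^2\,\big(H(x)+o(1)\big).
$$

Equality holds for a one-bolus cycle of any fixed period with $\langle v\rangle=v_0$. Since $\langle C\rangle\to c_0$ in both cases, optimality forces $H(x)\to\min H$.

Finally, $x\coth x-1=\sum_{n\ge1}2x^2/(x^2+n^2\pi^2)$ is strictly concave in $x^2$, with slope falling from $1/3$ to $0$. So $H$ has a unique minimizer $x_\beta>0$, and $x\to x_\beta$. ∎

## 6 Application to Hill-type kill curves

Take constant switching rates $a,b>0$, inert persisters ($\delta=0$), and

$$
k(c)=k_{max}\frac{c^\gamma}{C_{50}^\gamma+c^\gamma},\qquad k_{max}>r>0.
$$

Assumptions (A1)–(A4) hold. For $\gamma>1$,

$$
c_{tan}=C_{50}(\gamma-1)^{1/\gamma},\qquad v_{tan}=k_{max}(1-1/\gamma),\qquad k(c_{infl})=v_{tan}/2.
$$

**Corollary 1.** *In this model $c_0$ is unique and $\kappa''(c_0)<0$. Moreover:*

*(i) We have $\tau_c>0$ if and only if*

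$$
r+\sqrt{ar}+\frac{b\sqrt r}{\sqrt r+\sqrt a}<k_{max}\Big(1-\frac1\gamma\Big).
\tag{6.1}
$$

*(ii) Put $\alpha=k_{max}/(r+b)$, and suppose $1/\alpha+1/\gamma<1$. For every fixed half-life,*

$$
\lim_{a\to0}\frac{\eta_0}{\eta(\tau)}=\frac{\gamma\,[(\alpha-1)(\gamma-1)]^{1/\gamma}}{\alpha(\gamma-1)}<1.
\tag{6.2}
$$

*If also $2/\alpha+1/\gamma<1$, then $c_0<c_{infl}$, and hence $\tau_c=\infty$, for all small $a$.*

*Proof.* For $v>r$, the characteristic equation of $A$ gives

$$
v=r+G+\frac{aG}{b-G},\qquad 0<G<b.
$$

The right side is a power series in $G$ with positive coefficients. So $\ln v$ is convex in $\ln G$, and $\ln G$ is increasing and concave in $\ln v$. Since $\ln k$ has negative second derivative with respect to $\ln c$, so does $\ln\kappa$ where $\kappa>0$. This gives the uniqueness of $c_0$ and $\kappa''(c_0)<0$.

(i) For $\gamma\le1$ we have $\tau_c=0$, and (6.1) fails. Let $\gamma>1$. The function $v/G=1+r/G+a/(b-G)$ has a single critical point, a minimum, at $G=b\sqrt r/(\sqrt r+\sqrt a)$. The corresponding value of $v$ is the left side of (6.1). If $\tau_c>0$, then (4.5) shows that this value is $v_*$, so it is below $v_{tan}$. Conversely, if it is below $v_{tan}$, then $\eta_*$ is the product of the maxima of $G(k)/k$ and $k/c$. These are attained at different concentrations, so $\eta_0<\eta_*$.

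(ii) The hypothesis says that $r+b<v_{tan}$. As $a\to0$, $G(v)\to\min(v-r,b)$ uniformly. Since $(k(c)-r)/c$ increases on $(0,c_{tan}]$, we obtain

$$
c_0\to\Gamma(r+b),\qquad \eta_0\to\frac{b}{\Gamma(r+b)},\qquad \eta_*\to\frac b{\rho(r+b)}.
$$

The first limit proves the last assertion of the corollary.

By (5.2), $\eta\le\eta_*$. For a lower bound, fix a long period $T$. Hold $C=c_{tan}$ and then let it decay, so that $\langle v\rangle=r+b$. Then $\langle C\rangle=\rho(r+b)+O(1/T)$. At $a=0$ the monodromy matrix of (2.1) is triangular, with both diagonal entries equal to $e^{-bT}$. By continuity of the spectral radius, the efficiency tends to $b/\langle C\rangle$ as $a\to0$. Letting $T\to\infty$ gives $\eta\to b/(\rho(r+b))$. Thus $\eta_0/\eta\to\rho(r+b)/\Gamma(r+b)<1$, which is (6.2). ∎

By Theorem 1, $\eta_0/\eta$ is the large-target limit of the ratio between the minimal dose and the dose of the best bolus+continuous schedule. The table gives its limit (6.2) when persisters form rarely.

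| | $\alpha=3$ | $\alpha=4$ | $\alpha=5$ | $\alpha=6$ |
|---|---|---|---|---|
| $\gamma=2$ | 0.94 | 0.87 | 0.80 | 0.75 |
| $\gamma=3$ | 0.79 | 0.68 | 0.60 | 0.54 |
| $\gamma=5$ | 0.63 | 0.51 | 0.44 | 0.38 |

## 7 Discussion

In a homogeneous population the best concentration lies beyond $c_{tan}$, which is why a sigmoidal kill curve gives no advantage to pulsing in Katriel's model. Persisters limit the speed at which the infection can be cleared, so that rapid killing of sensitive cells is of little use. The best constant concentration may then fall below $c_{tan}$, where the same mean kill rate is obtained more cheaply by pulses. Drug elimination puts a price on each pulse, and this selects a finite interval. The mechanism requires no response of the switching rates to the drug.

The results concern large targets. The additive constants in Theorem 1 and the lower bound on $L$ in part (iii) depend on the parameters, and we have not estimated them. In particular, the table takes $L\to\infty$ before $a\to0$. It does not describe targets that can be reached without depleting the persisters.

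Several questions remain. We have not proved that the optimal cycle is unique, or decided whether $\tau_c$ is finite when $c_0=c_{infl}$. The one-bolus theorem uses (A4), and we do not know whether it holds for rates with unrelated dose–response curves. Finally, Lemma 2 relies on the state space being a plane. With a third phenotype or a second pharmacokinetic compartment, our argument does not show that a periodic regimen is optimal.
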